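\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ls}{\mathcal L}
\newcommand{\As}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ld}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ddem}{\noindent{\it Proof: }}
\newcommand{\edem}{\hfill$\bullet$\medskip}

\begin{document}

\begin{center}
{\bf\Large Alternating best responses with potential and non-potential effects:
an exact convergence threshold and the rigidity of quadratic couplings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
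\end{center}

\bigskip

\noindent{\bf Abstract} {\small Two players share a convex loss $\Phi$ and compete through a zero-sum loss whose gradient field is $\ld$-cocoercive. Attouch and Maing\'e proved that the associated second-order dynamic with damping $\gamma$ converges to a Nash equilibrium when $\ld\gamma^2>1$, whatever the convex part of the game. They left open the behavior of its discrete version, in which the players take turns and play best responses with inertia and costs to change. For a constant time step $\tau\le2\ld\gamma$, we prove convergence when
$$\ld\gamma^2>1+\frac{\delta^2\tau^2}{16\mu},$$
and we show that this threshold is exact. Here $\mu$ is the strong convexity modulus of the individual losses, and $\delta$ measures how far the mixed derivative of $\Phi$ is from a constant. For quadratic couplings the last term is absent, even if $\mu=0$. This property characterizes them: among couplings $\psi(L_1x-L_2y)$, with $\psi$ convex, $C^2$ and with Lipschitz gradient, a convergence condition involving only the non-potential part exists if and only if $\psi$ is quadratic. We also construct a single game in three variables, with a unique equilibrium, for which the continuous dynamic converges and the alternating one fails for every step size and every inertia. The same construction gives a nonexpansive map of $\R^3$ whose cyclic block iteration fails for every constant step size.}

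\section{\large Introduction}

Let $X$ and $Y$ be real Hilbert spaces and let $\Hs=X\times Y$. All scalar products and norms are written $\la\cdot,\cdot\ra$ and $|\cdot|$. Two players choose $x\in X$ and $y\in Y$, and incur the losses
\begin{equation}\label{game}
F_1(x,y)=f(x)+\Phi(x,y)+\Ls(x,y),\qquad F_2(x,y)=g(y)+\Phi(x,y)-\Ls(x,y).
\end{equation}
The game has two parts.
\begin{itemize}
\item The potential part is $\phi(x,y)=f(x)+g(y)+\Phi(x,y)$, where $f$, $g$ are convex and the coupling $\Phi$ is convex and differentiable.
\item The non-potential part is $A=(\nabla_x\Ls,-\nabla_y\Ls)$. It is assumed $\ld$-cocoercive for some $\ld>0$, that is, $\la Az-Az',z-z'\ra\ge\ld|Az-Az'|^2$ for all $z,z'\in\Hs$. In particular $\Ls$ is convex-concave.
\end{itemize}
The Nash equilibria form the set $S$ of zeros of the maximal monotone operator $\As=\partial\phi+A$.

For smooth $\phi$ and $S\ne\emptyset$, Attouch and Maing\'e \cite{AM} showed that every trajectory of
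\begin{equation}\label{ode}
\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))+A(u(t))=0
\end{equation}
converges weakly to a point of $S$ if $\ld\gamma^2>1$. Their condition puts no restriction on $\phi$. In \cite[Section 4.2]{AM} they derived from (\ref{ode}) a model of repeated play, and left its study open. With constant parameters $\al>0$ and $\beta\in[0,1)$, it reads
\begin{equation}\label{br}
\left\{\begin{array}{l}
x_{k+1}=\displaystyle\argmin_{\xi\in X}\Big\{F_1(\xi,y_k)+\frac1{2\al}|\xi-x_k-\beta(x_k-x_{k-1})|^2\Big\},\\[3mm]
y_{k+1}=\displaystyle\argmin_{\upsilon\in Y}\Big\{F_2(x_{k+1},\upsilon)+\frac1{2\al}|\upsilon-y_k-\beta(y_k-y_{k-1})|^2\Big\}.
\end{array}\right.
\end{equation}
We write $z_k=(x_k,y_k)$; the initial data $z_{-1},z_0$ are arbitrary. Different values of $\al$ for the two players can be absorbed in the norm of $Y$. The time step $\tau$ in (\ref{ode}) corresponds to
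\begin{equation}\label{dict}
\al=\frac{\tau^2}{1+\gamma\tau},\qquad\beta=\frac1{1+\gamma\tau}.
\end{equation}
The question is whether the potential part remains irrelevant when the players take turns. Our results are organized as follows.

\smallskip

1. Section 2 gives the counterpart of $\ld\gamma^2>1$. Suppose that $f$ and $g$ are $\mu$-strongly convex and that the mixed derivative of $\Phi$ stays within $\delta$ of a fixed operator. Put $\kappa=\delta^2/(16\mu)$, with $\kappa=0$ if $\delta=0$. For $\al\le2\ld(1-\beta)$, Theorem \ref{conv} proves convergence under the condition
\begin{equation}\label{cond}
\ld(1-\beta)^2>\al\beta+\al^2\kappa.
\end{equation}
In the variables (\ref{dict}), this is $\ld\gamma^2>1+\kappa\tau^2$. By Theorem \ref{sharp}, non-convergent play exists whenever the inequality is reversed.

The closest earlier results concern $\Ls=0$. For quadratic couplings and $\beta=0$, weak convergence is due to Attouch, Bolte, Redont and Soubeyran \cite{ARS,ABRS1}. Other couplings were treated in finite dimension through the Kurdyka--\L ojasiewicz inequality \cite{ABRS2,PS}, which needs a common objective. Inertial methods for $\partial\phi+A$, such as \cite{AA,AC}, use a resolvent in both variables at once, so they do not cover (\ref{br}). Our Liapunov function is modeled on those of \cite{Alv,AM}.

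\smallskip

2. Section 3 determines when the potential part can be ignored. The model coupling in \cite{ABRS1,AM} is $\frac12|L_1x-L_2y|^2$. Theorem \ref{rigid} shows that, if the squared norm is replaced by {\it any} non-quadratic convex $C^2$ function with Lipschitz gradient, an arbitrarily weak zero-sum term can prevent convergence on an open set of initial data. Theorem \ref{one} gives one game on $\R^2\times\R$ for which no choice of $\al$ and $\beta$ works.

The reason is that the two players evaluate $\nabla\Phi$ at different points. The discrepancy acts as an extra friction, with a coefficient given by the curvature of the coupling. A constant coefficient does no harm. A variable one can feed the slow rotation produced by $A$.

This contrasts with pure zero-sum games, where alternation is known to help \cite{Gid,LCY,Nan}. Bolte and Pauwels \cite{BP} showed that alternating minimization without costs to change can wander along a continuum of minimizers. In our examples the equilibrium is unique, the costs to change may be as large as desired, and the play stays away from the equilibrium.

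\smallskip

3. Section 4 applies the construction to cyclic updates of nonexpansive maps, and shows that with three players even quadratic couplings fail.

\smallskip

In the whole paper we set
$$m=\frac{1-\beta}{\al},\qquad w_k=(x_{k+1},y_k),\qquad v_k=z_{k+1}-z_k.$$

\section{\large Asymptotic convergence results}

\subsection{Weak and strong convergence}

The assumptions of this section are the following.
\begin{itemize}
\item[(H1)] $f$ and $g$ are proper and lower semicontinuous, and $f-\frac\mu2|\cdot|^2$, $g-\frac\mu2|\cdot|^2$ are convex, for some $\mu\ge0$.
\item[(H2)] $\Phi$ is convex and differentiable, and $\nabla\Phi$ is Lipschitz on bounded sets. There are a bounded linear map $C:Y\to X$ and $\delta\ge0$ such that all the maps $y\mapsto\nabla_x\Phi(x,y)-Cy$ and $x\mapsto\nabla_y\Phi(x,y)-C^*x$ are $\delta$-Lipschitz.
\item[(H3)] $\Ls$ is differentiable and $A$ is $\ld$-cocoercive.
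\item[(H4)] $\kappa\ge0$ is a number such that $\delta^2\le16\kappa\mu$.
\end{itemize}

\begin{theorem}\label{conv}
Assume {\rm(H1)--(H4)}, $S\neq\emptyset$, condition {\rm(\ref{cond})} and
\begin{equation}\label{side}
\al\le2\ld(1-\beta).
\end{equation}
Then every sequence generated by {\rm(\ref{br})} has the following properties:

i1) $z_k$ converges weakly to a point of $S$, and strongly if $\mu>0$;

i2) $\sum_k|z_{k+1}-z_k|^2<+\infty$;

i3) $Az_k\to Ap$ strongly, for every $p\in S$.

\noindent When $\beta\ge1/3$, inequality {\rm(\ref{side})} follows from {\rm(\ref{cond})}.
\end{theorem}

The proof rests on three lemmas. The first one allows cocoercivity to be shared between the two players, who never evaluate $A$ at the same point. It is the saddle version of a classical inequality for smooth convex functions. Its proof inverts the Moreau--Yosida regularization of saddle functions studied in \cite{AAW}.

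\begin{lemma}\label{saddle}
Assume {\rm(H3)}. Let $z=(x,y)$, $z'=(x',y')$, $Az=(a,b)$ and $Az'=(a',b')$. Then
$$\Ls(z')-\Ls(z)-\la a,x'-x\ra+\la b',y'-y\ra\ge\frac\ld2|Az'-Az|^2.$$
\end{lemma}
\ddem Let $0<\nu<\ld$. Since $\nu A$ is a strict contraction, $R=I-\nu A$ is a bi-Lipschitz bijection of $\Hs$. Define $\widetilde\Ls(Rz)=\Ls(z)-\frac\nu2(|a|^2-|b|^2)$. With $Rz=(\xi,\upsilon)$ and $Rz'=(\xi',\upsilon')$, expansion gives
\begin{multline*}
\widetilde\Ls(\xi',\upsilon')-\widetilde\Ls(\xi,\upsilon)-\la a,\xi'-\xi\ra+\la b',\upsilon'-\upsilon\ra\\
=\Ls(z')-\Ls(z)-\la a,x'-x\ra+\la b',y'-y\ra-\frac\nu2|Az'-Az|^2.
\end{multline*}
The right side is $O(|z'-z|^2)$. Hence $\widetilde\Ls$ is differentiable and $(\nabla_\xi\widetilde\Ls,-\nabla_\upsilon\widetilde\Ls)=AR^{-1}$. This operator is monotone by cocoercivity, so $\widetilde\Ls$ is convex-concave. Therefore
$$\widetilde\Ls(\xi,\upsilon)+\la a,\xi'-\xi\ra\le\widetilde\Ls(\xi',\upsilon)\le\widetilde\Ls(\xi',\upsilon')+\la b',\upsilon'-\upsilon\ra,$$
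and both sides of the identity are nonnegative. Let $\nu\to\ld$.\edem

Given $p\in S$, we may move $p$ to the origin and transfer the linear parts of $\Phi$ and $\Ls$ at $p$ into $f$ and $g$. This changes neither the scheme nor $C,\delta,\mu,\ld$. After adding constants, we have
\begin{equation}\label{norm}
f,g,\Phi\ge0,\qquad f(0)=g(0)=\Phi(0)=\Ls(0)=0,\qquad A0=0.
\end{equation}
The next two lemmas assume (H1)--(H4) and (\ref{norm}). They concern one round
$$z=(x,y)\ \longrightarrow\ w=(x^+,y)\ \longrightarrow\ z^+=(x^+,y^+),\qquad v=(d,e)=z^+-z.$$
We fix a number $t\ge1$ and put $\theta=t-\frac12$.

\begin{lemma}\label{pot}
Set $J(z)=\theta\phi(z)+\mu|y|^2+\frac12\la\nabla_y\Phi(z)-C^*x,y\ra$. Suppose that $\phi(z)<+\infty$, $\xi\in\partial f(x^+)$, $\upsilon\in\partial g(y^+)$, and let $P=(\xi+\nabla_x\Phi(w),\upsilon+\nabla_y\Phi(z^+))$. Then
$$\la P,z^++\theta v\ra\ge J(z^+)-J(z)-\kappa|v|^2,\qquad J(z)\ge-\frac\kappa{2t}|z|^2.$$
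\end{lemma}
\ddem The subgradient inequalities for the two moves add up to $\la P,v\ra\ge\phi(z^+)-\phi(z)$. Put
$$U=\la\nabla_x\Phi(w),x^+\ra,\qquad V=\la\nabla_y\Phi(z),y\ra,\qquad V^+=\la\nabla_y\Phi(z^+),y^+\ra.$$
By (H1), $\la P,z^+\ra\ge\mu|z^+|^2+U+V^+$. Since $\la\nabla\Phi(z^+),z^+\ra$ and $\la\nabla\Phi(w),w\ra$ are nonnegative, (H2) gives
$$U+V^+\ge-\la Ce,x^+\ra-\delta|e||x^+|,\qquad U+V\ge-\la Cy,d\ra-\delta|d||y|.$$
We average these inequalities. We use the identity $\la Ce,x^+\ra+\la Cy,d\ra=\la Cy^+,x^+\ra-\la Cy,x\ra$ and the following consequence of (H4):
$$\frac\delta2\big(|e||x^+|+|d||y|\big)\le\mu\big(|x^+|^2+|y|^2\big)+\kappa|v|^2.$$
The result is
$$\la P,z^+\ra\ge\mu\big(|y^+|^2-|y|^2\big)+\frac12\big(V^+-\la Cy^+,x^+\ra\big)-\frac12\big(V-\la Cy,x\ra\big)-\kappa|v|^2,$$
and the first claim follows. Next, (H2) gives
\begin{equation}\label{cross}
\la\nabla_y\Phi(z)-C^*x,y\ra\ge\la\nabla_y\Phi(0,y),y\ra-\delta|x||y|\ge-\delta|x||y|.
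\end{equation}
Put $\rho=\frac{\theta\mu}2+\frac\kappa{2t}$. Since $\phi(z)\ge\frac\mu2|z|^2$,
$$J(z)+\frac\kappa{2t}|z|^2\ge\rho|x|^2+(\rho+\mu)|y|^2-\frac\delta2|x||y|.$$
This is nonnegative because $\rho^2+\rho\mu\ge\frac{\theta\kappa\mu}t+\frac{\kappa\mu}{2t}=\kappa\mu\ge\frac{\delta^2}{16}$.\edem

\begin{lemma}\label{nonpot}
Write $Az=(a,b)$, $Aw=(a',b')$, $Az^+=(a^+,b^+)$ and $N=(a',b^+)$. Set $K(z)=\frac12\la b,y\ra+\frac\ld4(|a|^2-|b|^2)$. Then
$$\la N,z^++\theta v\ra\ge K(z^+)-K(z)-\frac{t^2}{4\ld}|v|^2,\qquad K(z)\ge-\frac t{8\ld}|z|^2.$$
\end{lemma}
\ddem Lemma \ref{saddle}, with one of its two points at the origin, gives
$$\la a',x^+\ra\ge\Ls(w)+\frac\ld2|Aw|^2,\qquad\la b,y\ra\ge-\Ls(z)+\frac\ld2|Az|^2,$$
and the second inequality also holds at $z^+$. As $\Ls$ is convex-concave, $\Ls(w)-\Ls(z)\ge\la a,d\ra$ and $\Ls(w)-\Ls(z^+)\ge\la b',e\ra$. Hence
\begin{multline*}
\la N,z^+\ra\ge\frac12\big(\la b^+,y^+\ra-\la b,y\ra\big)+\frac12\la a,d\ra+\frac12\la b',e\ra\\
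+\frac\ld4\big(|Az|^2+2|Aw|^2+|Az^+|^2\big).
\end{multline*}
Monotonicity gives $\la a'-a,d\ra\ge0$ and $\la b^+-b',e\ra\ge0$. Since $t\ge1$, it follows that
\begin{align*}
\theta\la a',d\ra+\tfrac12\la a,d\ra&\ge\tfrac t2\la a+a',d\ra\ge-\tfrac\ld2\big(|a|^2+|a'|^2\big)-\tfrac{t^2}{4\ld}|d|^2,\\
\theta\la b^+,e\ra+\tfrac12\la b',e\ra&\ge\tfrac t2\la b'+b^+,e\ra\ge-\tfrac\ld2\big(|b'|^2+|b^+|^2\big)-\tfrac{t^2}{4\ld}|e|^2.
\end{align*}
The first claim is the sum of the last three estimates. Finally, cocoercivity gives $\la b,y\ra\ge\ld|Az|^2-\la a,x\ra$, so that
$$K(z)\ge\frac{3\ld}4|a|^2-\frac12\la a,x\ra\ge-\frac{|x|^2}{12\ld}.$$
This implies the second claim.\edem

\noindent{\bf Proof of Theorem \ref{conv}.} If $\beta\ge1/3$ then $\beta\ge(1-\beta)/2$, so (\ref{cond}) implies (\ref{side}).

Take $p\in S$ and normalize as in (\ref{norm}). Choose $t=2\ld m$; then $t\ge1$ by (\ref{side}). The optimality conditions of (\ref{br}) are
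\begin{equation}\label{opt}
\frac1\al(v_k-\beta v_{k-1})+P_k+N_k=0,
\end{equation}
where $P_k$ and $N_k$ are as in Lemmas \ref{pot} and \ref{nonpot} for the round $z_k\to w_k\to z_{k+1}$. Put
$$I_k=\frac{1-\beta}2|z_k|^2+\beta\la z_k,v_{k-1}\ra+\frac{\beta(1+\theta)}2|v_{k-1}|^2.$$
Expanding both sides shows that
\begin{multline*}
\la v_k-\beta v_{k-1},z_{k+1}+\theta v_k\ra\\
=I_{k+1}-I_k+\big(t(1-\beta)-\beta\big)|v_k|^2+\frac{\beta(1+\theta)}2|v_k-v_{k-1}|^2.
\end{multline*}
Minimizing over $v_{k-1}$ and using $1+\theta\ge t$, we also get $I_k\ge\frac{t(1-\beta)-\beta}{2t}|z_k|^2$.

Let $E_k=I_k/\al+J(z_k)+K(z_k)$, which is finite for $k\ge1$. We multiply (\ref{opt}) by $z_{k+1}+\theta v_k$ and apply the two lemmas. This gives
$$E_{k+1}+c|v_k|^2\le E_k,\qquad E_k\ge\frac c{2t}|z_k|^2,$$
where, by (\ref{cond}),
$$c=tm-\frac\beta\al-\kappa-\frac{t^2}{4\ld}=\ld m^2-\frac\beta\al-\kappa>0.$$
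Thus $(z_k)$ is bounded and i2) holds.

Since $w_k-z_{k+1}\to0$, equation (\ref{opt}) provides $r_k\in\As z_k$ with $r_k\to0$ strongly. The graph of a maximal monotone operator is sequentially weak-strong closed \cite{Bre}, so every weak cluster point of $(z_k)$ lies in $S$. Moreover $\la r_k,z_k\ra\ge\phi(z_k)+\ld|Az_k|^2$. Hence $\phi(z_k)\to0$ and $Az_k\to0$. This proves i3), and i1) when $\mu>0$.

Suppose now $\mu=0$, so that $\delta=0$. As $\Phi(z_k)\to0=\min\Phi$ and $\nabla\Phi$ is Lipschitz on bounded sets, $\nabla\Phi(z_k)\to0$. Consequently $E_k-q(z_k)\to0$, where
$$q(x,y)=\frac m2\big(|x|^2+|y|^2\big)-\frac12\la Cy,x\ra.$$
In the original coordinates, this says that $q(z_k-p)$ converges for every $p\in S$. We conclude as in Opial's lemma \cite{Op}. Let $p,p'$ be weak cluster points. The difference $q(z_k-p)-q(z_k-p')$ converges and is a continuous affine function of $z_k$. Its limit equals both $-q(p'-p)$ and $q(p'-p)$, so $q(p'-p)=0$. Normalize at $p$ and write $p'=(x',y')$. Weak lower semicontinuity gives $\Phi(p')=0$, hence $\nabla\Phi(p')=0$. By (\ref{cross}), $\la Cy',x'\ra\le0$. Therefore $0=q(p')\ge\frac m2|p'|^2$, and $p'=p$.\edem

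\subsection{Some particular cases}

a) If $\Phi$ is a continuous convex quadratic function, we may take $\delta=\kappa=\mu=0$. The condition of \cite{AM} then passes to alternating play unchanged.

\begin{corollary}\label{quad}
Let $f,g$ be proper, convex and lower semicontinuous, let $\Phi$ be a continuous convex quadratic function, and assume {\rm(H3)} and $S\ne\emptyset$. If $\al,\beta$ are given by {\rm(\ref{dict})} with $\ld\gamma^2>1$ and $0<\tau\le2\ld\gamma$, then every sequence generated by {\rm(\ref{br})} converges weakly to a Nash equilibrium.
\end{corollary}

b) If in addition $\Ls=0$, then $\ld$ is arbitrary, and Theorem \ref{conv} applies for all $\al>0$ and $\beta\in[0,1)$. For $\beta=0$ this is the weak convergence theorem of \cite{ABRS1}.

c) For a general coupling satisfying (H2), suppose $\ld\gamma^2>1$ and $\tau\le2\ld\gamma$. Add a Tikhonov term $\frac\mu2|\cdot|^2$ to $f$ and $g$. The play converges to the regularized equilibrium as soon as $16\mu(\ld\gamma^2-1)>\delta^2\tau^2$.

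\subsection{Sharpness of condition (\ref{cond})}

\begin{theorem}\label{sharp}
Let $\al,\ld>0$, $\beta\in[0,1)$ and $\kappa\ge0$ satisfy $\ld(1-\beta)^2<\al\beta+\al^2\kappa$. There is a game on $\R^2\times\R^2$ satisfying {\rm(H1)--(H4)}, with $\As$ Lipschitz and strongly monotone, for which {\rm(\ref{br})} has a nonconstant periodic solution.
\end{theorem}

We look for a uniformly rotating solution. Rotating cycles and squared distance functions were used for the heavy ball method in \cite{GTD}.

\smallskip

\ddem For $M\ge1$ put $r_M=|M-i(M-1)|/|M-i(M+1)|<1$ and $c_M=M(1-r_M)$. Since $c_M\to1$ as $M\to\infty$, we can fix $M$ such that
\begin{equation}\label{M}
\frac\beta\al+\kappa(2c_M-1)>\ld m^2.
\end{equation}
Identify $\R^2$ with $\C$. For small $\vartheta>0$, let
$$\zeta=e^{i\vartheta},\qquad\eps=\sin\vartheta,\qquad\rho=\cos\vartheta+M(1-i)\eps.$$
Then $\rho-\zeta=\eps(M-i(M+1))$ and $|\rho-\bar\zeta|=r_M|\rho-\zeta|$. Let $B$ be the closed disc with center $0$ and radius $|\rho-\bar\zeta|$. Given $n>0$, $\sigma\in\R$ and $W\in\C$, put $\ell=\rho/\sqrt n$, $\mu=4\kappa\eps^2|\ell|^2$, and
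\begin{gather*}
f=g=\frac\mu2|\cdot|^2,\qquad\Phi(x,y)=8\kappa\eps\,{\rm dist}^2(x-\ell y,B),\\
\Ls(x,y)=\frac\sigma2\big(|x|^2-|y|^2\big)+{\rm Re}(\bar xWy).
\end{gather*}
If $P_B$ denotes the projection on $B$, then $I-2P_B$ is nonexpansive. Hence (H2) holds with $Cy=-8\kappa\eps\ell y$ and $\delta=8\kappa\eps|\ell|$, and $\delta^2=16\kappa\mu$. The operator $A(x,y)=(\sigma x+Wy,\sigma y-\bar Wx)$ satisfies
\begin{equation}\label{Alin}
\la Az,z\ra=\sigma|z|^2,\qquad|Az|^2=(\sigma^2+|W|^2)|z|^2.
\end{equation}

Try $x_k=\zeta^{2k-1}$ and $y_k=\sqrt n\,\zeta^{2k}$. Then
$$x_{k+1}-\ell y_k=\zeta^{2k}(\zeta-\rho),\qquad x_{k+1}-\ell y_{k+1}=\zeta^{2k+2}(\bar\zeta-\rho)\in B,$$
so only the first player feels the coupling. Write $\mu+\sigma=\eps^2u$ and
\begin{align*}
\Gamma&=\zeta\Big(\frac{(1-\bar\zeta^2)(1-\beta\bar\zeta^2)}\al+\eps^2u\Big)\\
&=\eps^2\Big(u-\frac{4\beta}\al\Big)\cos\vartheta+i\eps\Big(2m+\eps^2\Big(u+\frac{4\beta}\al\Big)\Big).
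\end{align*}
The optimality condition of the second player is $\bar W=\sqrt n\,\Gamma$, which we take as the definition of $W$. That of the first player becomes $\Gamma+n\bar\Gamma=16\kappa\eps(1-r_M)(\rho-\zeta)$, that is,
\begin{align*}
(1+n)(u-4\beta/\al)\cos\vartheta&=16\kappa c_M,\\
(1-n)\big(2m+\eps^2(u+4\beta/\al)\big)&=-16\kappa\eps(M+1)(1-r_M).
\end{align*}
At $\vartheta=0$ this system has the solution $u=4\beta/\al+8\kappa c_M$, $n=1$, and its Jacobian in $(u,n)$ equals $-4m\neq0$. The implicit function theorem gives a nearby solution for small $\vartheta$. As $\vartheta\to0$ we have $|\ell|\to1$, and so
$$\frac\sigma{\eps^2}\to4\Big(\frac\beta\al+\kappa(2c_M-1)\Big),\qquad\frac{|W|^2}{\eps^2}\to4m^2.$$
By (\ref{M}) and (\ref{Alin}), $A$ is strongly monotone and $\ld$-cocoercive for small $\vartheta$. The solution is periodic when $\vartheta/\pi$ is rational.\edem

\section{\large Rigidity of quadratic couplings}

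Theorem \ref{sharp} uses a coupling designed for the purpose, and a game that depends on $\al$ and $\beta$. We now remove each of these features in turn. Call a game {\it regular} if $f,g,\Phi$ are convex with globally Lipschitz gradients and $A$ is cocoercive. The theorem of \cite{AM} applies to every regular game with $S\ne\emptyset$.

\begin{theorem}\label{rigid}
Let $\psi$ be a convex $C^2$ function with Lipschitz gradient on a Hilbert space $Z$. Fix $\al>0$ and $\beta\in[0,1)$. The following are equivalent:

i1) $\psi$ is a polynomial of degree at most two;

i2) there is $\ld>0$ such that all sequences generated by {\rm(\ref{br})} converge weakly, in every regular game where $S\ne\emptyset$, $A$ is $\ld$-cocoercive, and $\Phi(x,y)=\psi(L_1x-L_2y)$ for some bounded linear maps $L_1,L_2$.

\noindent If i1) fails, then for every $\ld>0$ there is such a game on $\R^2\times\R$, with $\As$ strongly monotone, in which a nonempty open set of initial data generates bounded non-convergent sequences.
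\end{theorem}

\begin{theorem}\label{one}
For every $\ld>0$ there is a regular game on $\R^2\times\R$, with $A$ $\ld$-cocoercive and $S=\{0\}$, which has the following property. For all $\al>0$ and $\beta\in[0,1)$, every neighborhood of the origin contains a nonempty open set of initial data for which {\rm(\ref{br})} does not converge.
\end{theorem}

We need two preliminary results. The first one extracts from a non-quadratic function the Fourier coefficient that will drive the instability.

\begin{lemma}\label{fourier}
Let $\psi:\R\to\R$ be convex and $C^2$, with $\psi''$ bounded and nonconstant. After translating the variable and adding an affine function, the following holds. We have $\psi(0)=\psi'(0)=0$, and there are an open interval $I\ni0$ on which $\psi''>0$ and a number $r>0$ such that $[-r,r]\subset\psi'(I)$ and
\begin{equation}\label{mel}
\int_0^{2\pi}H(r\cos\varphi)\cos2\varphi\,d\varphi\ne0,\qquad\mbox{where }H=\psi''\circ(\psi'|_I)^{-1}.
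\end{equation}
\end{lemma}
\ddem Let $I$ be a component of $\{\psi''>0\}$. Suppose that $H$ is affine. Then $\psi''=c_0+c_1\psi'$ on $I$, so $\psi''(s)=c_2e^{c_1s}$ there, with $c_2>0$. This cannot vanish at a finite endpoint, so $I=\R$. Boundedness then forces $c_1=0$, a contradiction. Thus $H$ is not affine.

Suppose next that $\int_0^{2\pi}H(\nu+r\cos\varphi)\cos2\varphi\,d\varphi=0$ whenever $[\nu-r,\nu+r]\subset\psi'(I)$. Mollifications $\widetilde H$ of $H$ inherit this property on their domains. For them the integral is $\frac\pi4r^2\widetilde H''(\nu)+o(r^2)$, so they are affine, and then so is $H$. Hence the integral is nonzero for some $\nu=\psi'(s_0)$, $s_0\in I$, and some $r$. Replace $\psi(s)$ by $\psi(s_0+s)-\psi(s_0)-\nu s$.\edem

Let $\psi$ be normalized in this way. Fix $\ld>0$ and a compact set $\Pi\subset(0,\infty)\times[0,1)$ of parameters $(\al,\beta)$. Choose
$$R_1=r/\sqrt2<R_2<R_3\qquad\mbox{with}\qquad[-\sqrt2R_3,\sqrt2R_3]\subset\psi'(I).$$
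Let $\chi=\pm1$ have the sign opposite to that of the integral (\ref{mel}). Let $\Theta:\R\to\R$ be smooth, nondecreasing and Lipschitz, zero on $(-\infty,R_1]$ and positive elsewhere. Define
$$\mathcal M(R)=-\frac{\chi R}{4m}\int_0^{2\pi}H(\sqrt2R\cos\varphi)\cos2\varphi\,d\varphi-\int_0^{2\pi}\Theta(R\cos\varphi)\cos\varphi\,d\varphi.$$
After multiplying $\Theta$ by a large constant, we have
\begin{equation}\label{signs}
\mathcal M(R_1)>0>\mathcal M(R_2)\qquad\mbox{for all }(\al,\beta)\in\Pi.
\end{equation}

For small $\eta>0$, put $\omega=\eta^3$, $\sigma=4\ld\omega^2$ and $\Lambda=\sqrt\eta/\omega$. With $x=(x^1,x^2)\in\R^2$ and $y\in\R$, let $\mathcal G_\eta$ be the game
\begin{gather*}
\Phi(x,y)=\psi\big(\sqrt\eta\,(x^1-y)\big),\qquad\Ls(x,y)=\omega\big(\chi x^1+\sqrt2\,x^2\big)y+\frac\sigma2\big(|x|^2-|y|^2\big),\\
f(x)=\sqrt2\,\eta^{3/2}\int_0^{x^2}\Theta\Big(\frac s{\sqrt2\Lambda}\Big)ds,\qquad g=0.
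\end{gather*}
Here $\la Az,z\ra=\sigma|z|^2$ and $|Az|^2\le(\sigma^2+3\omega^2)|z|^2$. So $A$ is strongly monotone, and it is $\ld$-cocoercive once $\sigma\le\omega$. The Lipschitz constants of $\nabla f$ and $\nabla\Phi$ tend to zero with $\eta$. We denote by $\As_\eta$ the operator of this game; its only zero is the origin.

\begin{lemma}\label{trap}
For every sufficiently small $\eta$ there is $B_\eta>0$ with the following property. Let $(\al,\beta)\in\Pi$, and consider any regular game on $\R^2\times\R$ whose operator satisfies
\begin{equation}\label{tol}
|\As z-\As_\eta z|\le\omega^2(1+|z|)\qquad\mbox{for all }z.
\end{equation}
For a nonempty open set of initial data, the sequence generated by {\rm(\ref{br})} satisfies $|z_k|\le B_\eta$ for all $k\ge-1$ and does not converge.
\end{lemma}
\ddem The symbols $O$ and $o$ refer to $\eta\to0$. They are uniform in $k$, in $(\al,\beta)\in\Pi$ and in the game.

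\smallskip

{\it Step 1: scaled equations.} Write $z_k=\Lambda(a_k,\sqrt2\,p_k,b_k)$ and $h=\eta^3/m$. For a real sequence $(u_k)$, set
$$\dot u_k=\frac{u_k-u_{k-1}}h,\qquad\hat u_k=u_k+\frac{\beta h}{1-\beta}\dot u_k,\qquad Du_k=\frac{\hat u_{k+1}-\hat u_k}h=\frac{\dot u_{k+1}-\beta\dot u_k}{1-\beta}.$$
The arguments of $\psi$ at $z_k$ and $w_k$ are $s_k=(a_k-b_k)/\eta^2$ and $s_k'=(a_{k+1}-b_k)/\eta^2$. They satisfy
\begin{equation}\label{ss}
s_k'=s_k+\frac\eta m\dot a_{k+1},\qquad s_{k+1}=s_k'-\frac\eta m\dot b_{k+1}.
\end{equation}
The optimality conditions become
\begin{equation}\label{scaled}
\begin{array}{l}
Da_k=-\psi'(s_k')-\chi b_k+e_k^1,\\[1mm]
Db_k=\psi'(s_{k+1})+\chi a_{k+1}+2p_{k+1}+e_k^2,\\[1mm]
Dp_k=-b_k-\eta\,\Theta(p_{k+1})+e_k^3.
\end{array}
\end{equation}
The errors $e_k^j$ come from $\sigma$ and from (\ref{tol}). They are bounded by $O(\eta^3)(1+|z_k|/\Lambda+|z_{k+1}|/\Lambda)$.

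Put $c_k=(\hat a_k+\hat b_k)/2$ and $q_k=\hat p_k$. The six numbers $c_k,q_k,\hat s_k,\dot a_k,\dot b_k,\dot p_k$ are linear coordinates for the state $(z_{k-1},z_k)$. Write
$$(c_k,q_k)=\rho_k(\sin\varphi_k,\cos\varphi_k),\qquad n_k=\psi'(\hat s_k)+q_k+\chi c_k.$$
Call the state {\it admissible} if
$$|n_k|<\sqrt\eta,\qquad\max\big\{|\dot a_k-q_k|,\ |\dot b_k-q_k|,\ |\dot p_k+c_k|\big\}<2\sqrt\eta.$$
The admissible states with $R_1<\rho_k<R_2$ form a nonempty open set.

\smallskip

{\it Step 2: admissibility propagates.} Suppose that state $k$ is admissible and $R_1/2\le\rho_k\le R_3$. Then $|\psi'(\hat s_k)|\le\sqrt2R_3+\sqrt\eta$, so $\hat s_k$ lies in a fixed compact subset of $I$. Consequently
$$s_k=\hat s_k+O(\eta),\qquad a_k,b_k=c_k+O(\eta^2),\qquad p_k=q_k+O(\eta^3).$$
Let $V=|\dot a_{k+1}|+|\dot b_{k+1}|+|\dot p_{k+1}|$. Since $\psi'$ and $\Theta$ are Lipschitz, (\ref{ss}) and (\ref{scaled}) give $V\le O(1)+O(\eta)V$. Hence $V=O(1)$, and (\ref{scaled}) reduces to
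\begin{equation}\label{red}
\begin{array}{l}
Da_k=-\psi'(s_k')-\chi c_k+O(\eta^2)=q_k-n_k+O(\eta),\\[1mm]
Db_k=\psi'(s_{k+1})+\chi c_k+2q_k+O(\eta^2)=q_k+n_k+O(\eta),\\[1mm]
Dp_k=-c_k-\eta\,\Theta(q_k)+O(\eta^2).
\end{array}
\end{equation}
In particular $c_k$ and $q_k$ move by $O(\eta^3)$. The difference of the first two lines gives $\hat s_{k+1}-\hat s_k=-\frac{2\eta}mn_k+O(\eta^2)$. By the mean value theorem,
$$n_{k+1}=\Big(1-\frac{2\eta}m\psi''(\bar s)\Big)n_k+O(\eta^2),$$
where $\psi''(\bar s)$ lies between two fixed positive constants. Thus $|n_{k+1}|<\sqrt\eta$ for small $\eta$. Also
$$\dot a_{k+1}-q_{k+1}=\beta(\dot a_k-q_k)-(1-\beta)n_k+O(\eta),$$
whose modulus is at most $(1+\beta)\sqrt\eta+O(\eta)<2\sqrt\eta$. The same bound holds for $\dot b_{k+1}-q_{k+1}$ and $\dot p_{k+1}+c_{k+1}$, with $-n_k$ replaced by $n_k$ and by $0$. So state $k+1$ is admissible.

\smallskip

{\it Step 3: the slow motion.} Under the same assumptions, (\ref{ss}), admissibility and the continuity of $\psi''$ give
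\begin{equation}\label{fric}
\psi'(s_{k+1})-\psi'(s_k')=-\frac\eta mH(-q_k-\chi c_k)\,q_k+o(\eta).
\end{equation}
This is the friction created by alternation. Averaging the first two lines of (\ref{red}), and keeping the third, we obtain
\begin{align*}
c_{k+1}-c_k&=h\Big(q_k-\frac\eta{2m}H(-q_k-\chi c_k)\,q_k+o(\eta)\Big),\\
q_{k+1}-q_k&=h\big(-c_k-\eta\,\Theta(q_k)+o(\eta)\big).
\end{align*}
Since $h=o(\eta)$, in polar coordinates this reads
\begin{equation}\label{polar}
\varphi_{k+1}-\varphi_k=h(1+O(\eta)),\qquad\rho_{k+1}-\rho_k=h\eta\big(\mathcal F(\rho_k,\varphi_k)+o(1)\big),
\end{equation}
where
$$\mathcal F(R,\varphi)=-\frac R{4m}H\big(-R(\cos\varphi+\chi\sin\varphi)\big)\sin2\varphi-\Theta(R\cos\varphi)\cos\varphi.$$
The substitution $\varphi'=\varphi-\chi\pi/4+\pi$ in the first term shows that $\int_0^{2\pi}\mathcal F(R,\varphi)\,d\varphi=\mathcal M(R)$.

\smallskip

{\it Step 4: one revolution.} Let state $k$ be admissible with $\rho_k\in[R_1,R_2]$, and let $T=\lceil2\pi/h\rceil$. By induction, using Step 2 and (\ref{polar}), the states $k+j$ with $0\le j\le T$ are admissible and satisfy
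$$\rho_{k+j}=\rho_k+O(\eta)\in[R_1/2,R_3],\qquad\varphi_{k+j}=\varphi_k+jh+O(\eta).$$
Summing (\ref{polar}) produces a Riemann sum of the continuous function $\mathcal F$, so
$$\rho_{k+T}=\rho_k+\eta\big(\mathcal M(\rho_k)+o(1)\big).$$
By (\ref{signs}), $\mathcal M$ is positive near $R_1$ and negative near $R_2$, uniformly on $\Pi$. Hence $\rho_{k+T}\in[R_1,R_2]$ for small $\eta$, and the argument repeats forever.

Every admissible initial state with $R_1<\rho_0<R_2$ therefore gives $|z_k|=O(\Lambda)$ for all $k$. Moreover $\rho_k\ge R_1/2$, and each increment of $\varphi_k$ lies in $[h/2,2h]$. So $(c_k,q_k)$ has no limit, and neither has $z_k$.\edem

\noindent{\bf Proof of Theorem \ref{rigid}.} If i1) holds, then $\Phi$ is quadratic. Theorem \ref{conv} applies with $\kappa=0$ as soon as $\ld$ is large enough in terms of $\al$ and $\beta$.

If i1) fails, there is $e\in Z$ such that $s\mapsto\psi(se)$ has a nonconstant second derivative, since otherwise $\psi$ would equal its second-order Taylor polynomial at $0$. Normalize this function by Lemma \ref{fourier}, and apply Lemma \ref{trap} to the game $\mathcal G_\eta$ itself, with $\Pi=\{(\al,\beta)\}$. The normalization is undone by translating $x^1$ and moving an affine function from $\Phi$ into $f$ and $g$. The coupling then becomes $\psi(L_1x-L_2y)$ with $L_1x=\sqrt\eta\,x^1e$ and $L_2y=\sqrt\eta\,ye$. This proves the last assertion, so i2) fails.\edem

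\noindent{\bf Proof of Theorem \ref{one}.} We superpose games $\mathcal G_\eta$ at scales tending to zero. Fix any $\psi$ as in Lemma \ref{fourier}.

\smallskip

{\it Step 1: flattening near the origin.} Let $\rho\in(0,1]$. In $\mathcal G_\eta$, keep $f$, which already vanishes near $0$. Replace $\psi$ by the primitive of $\psi'(s-P_{[-\rho,\rho]}s)$ that vanishes at $0$. Replace $\Ls$ by
$$\Ls^\rho(x,y)=\min_{|\xi|\le\rho}\ \max_{|\upsilon|\le\rho}\Ls(x-\xi,y-\upsilon).$$
Let $Q$ be the product of the two balls and $N_Q$ its normal cone. Since $\Ls$ is strongly convex-concave, the saddle point $\pi(z)\in Q$ is unique and depends continuously on $z$. It is characterized by $A(z-\pi(z))\in N_Q(\pi(z))$.

If $\pi(z)=(\xi,\upsilon)$ and $\pi(z')=(\xi',\upsilon')$, the saddle inequalities give
$$\Ls(z'-(\xi',\upsilon))-\Ls(z-(\xi',\upsilon))\le\Ls^\rho(z')-\Ls^\rho(z)\le\Ls(z'-(\xi,\upsilon'))-\Ls(z-(\xi,\upsilon')).$$
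So $\Ls^\rho$ is differentiable, with operator $A^\rho z=A(z-\pi(z))$. By monotonicity of $N_Q$, we have $\la A^\rho z-A^\rho z',\pi(z)-\pi(z')\ra\ge0$. Hence $A^\rho$ is cocoercive with the same constant as $A$. It vanishes exactly on $Q$.

The flattened game is thus regular, and its operator vanishes near $0$. As $\rho\to0$, this operator tends to $\As_\eta$ uniformly on $\R^3$. We choose $\rho$ so that the difference is at most $\omega^2$.

\smallskip

{\it Step 2: dilation.} For $t>0$, replace each function $F$ of a game by $t^2F(\cdot/t)$. This multiplies the solutions of (\ref{br}) by $t$ and preserves all Lipschitz and cocoercivity constants. The tolerance in (\ref{tol}) becomes $\omega^2(t+|z|)$.

\smallskip

{\it Step 3: superposition.} For $j=1,2,\dots$ in succession, put
$$\Pi_j=[1/j,j]\times[0,1-1/j],\qquad\eps_j=\frac{2^{-j}}3\min\{1/\ld,\omega_1^2,\dots,\omega_{j-1}^2\}.$$
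Take the game $\mathcal G_{\eta_j}$ associated with $\Pi_j$ and the cocoercivity constant $1/\eps_j$. Choose $\eta_j$ so small that Lemma \ref{trap} applies and that $\nabla f$ and $\nabla\Phi$ are $\eps_j$-Lipschitz. Set $\omega_j=\eta_j^3$. Flatten this game, dilate it by a factor $t_j\le1/j$, and call $\mathcal B_j$ the resulting operator. Choose $t_j$ so small that the closed ball $U_j$ with center $0$ and radius $2t_jB_{\eta_j}$ has radius at most $1/j$, and that $\mathcal B_1,\dots,\mathcal B_{j-1}$ vanish on $U_j$.

All the functions involved vanish at $0$ together with their gradients, and $\sum_j\eps_j\le1/\ld$. The sum of these games is therefore a regular game. Its non-potential operator is $\ld$-cocoercive by the Cauchy--Schwarz inequality. If $\sum_j\mathcal B_jz=0$, then each of the nonnegative numbers $\la\mathcal B_jz,z\ra$ vanishes. By cocoercivity, the non-potential part of each $\mathcal B_j$ vanishes at $z$, so $|z|\le\sqrt2\,t_j$ for all $j$. Thus $S=\{0\}$.

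Given $(\al,\beta)$, take any $j$ such that $(\al,\beta)\in\Pi_j$. We have
$$\Big|\sum_{i\ge j}\mathcal B_iz-t_j\As_{\eta_j}(z/t_j)\Big|\le\omega_j^2t_j+3\sum_{i>j}\eps_i|z|\le\omega_j^2(t_j+|z|).$$
By Lemma \ref{trap}, the sum of the games with index $i\ge j$ has a nonempty open set of initial data whose sequences do not converge, and whose points $z_k$, $w_k$ all lie in $U_j$. The operators with index $i<j$ vanish there. These sequences therefore satisfy the optimality conditions of (\ref{br}) for the full game. As $j$ can be arbitrarily large, the proof is complete.\edem

\section{\large Applications and complements}

\subsection{Cyclic updates of nonexpansive maps}

Let $T=(T_1,T_2)$ be a nonexpansive map with a fixed point, on a finite-dimensional product space, and let $0<\al<1$. The iteration $z_{k+1}=(1-\al)z_k+\al Tz_k$ converges. It also converges almost surely if one random block is updated at a time \cite{CP}. Chow, Wu and Yin \cite{CWY} studied the cyclic order, which for two blocks is
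\begin{equation}\label{km}
x_{k+1}=(1-\al)x_k+\al T_1(x_k,y_k),\qquad y_{k+1}=(1-\al)y_k+\al T_2(x_{k+1},y_k).
\end{equation}
They proved convergence for suitable vanishing steps, and for a small constant step under a strong monotonicity assumption. Without such an assumption, there may be no valid constant step at all.

\begin{corollary}\label{cyc}
There is a nonexpansive map $T$ of $\R^2\times\R$, with a unique fixed point, such that for every $\al>0$ iteration {\rm(\ref{km})} fails to converge on a nonempty open set of initial points.
\end{corollary}
\ddem Consider the explicit version of (\ref{br}), in which $\nabla_xF_1$ is evaluated at $z_k$ and $\nabla_yF_2$ at $w_k$. In (\ref{scaled}) and (\ref{red}), the pair $(s_k',s_{k+1})$ is replaced by $(s_k,s_k')$, and all other changes are absorbed in the errors. Step 2 of Lemma \ref{trap} is unaffected. By (\ref{ss}), formula (\ref{fric}) becomes
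$$\psi'(s_k')-\psi'(s_k)=\frac\eta mH(-q_k-\chi c_k)\,q_k+o(\eta).$$
This reverses the sign of the first term of $\mathcal M$, so (\ref{signs}) holds with the opposite choice of $\chi$. The rest of the proofs of Lemma \ref{trap} and Theorem \ref{one} is unchanged.

In the resulting game, $\nabla\phi$ is the Lipschitz gradient of a convex function, so it is cocoercive \cite{BH}. Hence $\As$ is cocoercive, and $T=I-\eps\As$ is nonexpansive for small $\eps>0$. For this $T$, (\ref{km}) is the explicit scheme with step $\al\eps$ and $\beta=0$.\edem

\subsection{Three players}

Corollary \ref{quad} does not extend to more players. An analogous failure is known for the alternating direction method of multipliers \cite{CHYY}. Let three players choose $x_1,x_2,x_3\in\R$, with losses $\Phi+\Ls$, $\Phi-\Ls$ and $\Phi$, where
$$\Phi=\frac12(x_1+x_2+x_3)^2,\qquad\Ls=\omega x_1x_2+\frac\sigma2(x_1^2-x_2^2),\qquad\sigma=2\ld\omega^2.$$
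For small $\omega>0$, the game is strongly monotone and its non-potential operator is $\ld$-cocoercive.

\begin{proposition}
Fix $\al,\ld>0$ and $\beta\in[0,1)$, and let the players move in the order $1,2,3$ by the rule used in {\rm(\ref{br})}. For all small $\omega>0$, almost every initial condition generates an exponentially growing sequence.
\end{proposition}
\ddem Look for solutions proportional to $(1-u)^{-k}$, and put $D=mu+\beta u^2/\al$. The characteristic determinant is
\begin{multline*}
\left|\begin{array}{ccc}D+1+\sigma&(1+\omega)(1-u)&1-u\\1-\omega&D+1+\sigma&1-u\\1&1&D+1\end{array}\right|\\
=(3m^2+3m+1)u^2-\omega u+\omega^2+O\big((|u|+\omega)^3\big).
\end{multline*}
The polynomial $(3m^2+3m+1)v^2-v+1$ has a simple root $v$ with positive real part. So the determinant has a root $u=\omega v+O(\omega^2)$, for which $|1-u|<1$. The linear recursion thus has an eigenvalue outside the closed unit disc.\edem

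\subsection{Further perspectives}

1. Theorems \ref{conv} and \ref{sharp} leave undecided the case of equality in (\ref{cond}).

2. When $\beta<1/3$, we do not claim that (\ref{side}) is optimal. Some bound on $\al/\ld$ is needed. Indeed, for $\phi=0$, $\Ls=(x^2+4xy-y^2)/(10\ld)$, $\beta=0$ and $\al=10\ld$, condition (\ref{cond}) holds with $\kappa=0$, yet $x_k=y_k=(-1)^k$ solves (\ref{br}).

3. The model of \cite{AM} also allows parameters that depend on $k$. Theorem \ref{one} shows that, for general couplings, no fixed cost to change is enough. It remains to find the slowest growth of these costs that guarantees convergence.

\footnotesize
\begin{thebibliography}{99}

\bibitem{Alv} F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, {\it SIAM J. Control Optim.} {\bf38} (2000), pp. 1102--1119.

\bibitem{AA} F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, {\it Set-Valued Anal.} {\bf9} (2001), pp. 3--11.

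\bibitem{AAW} H. Attouch, D. Az\'e, R. Wets, Convergence of convex-concave saddle functions: applications to convex programming and mechanics, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf5} (1988), pp. 537--572.

\bibitem{ABRS1} H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, {\it J. Convex Anal.} {\bf15} (2008), pp. 485--506.

\bibitem{ABRS2} H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--\L ojasiewicz inequality, {\it Math. Oper. Res.} {\bf35} (2010), pp. 438--457.

\bibitem{AC} H. Attouch, A. Cabot, Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions, {\it Appl. Math. Optim.} {\bf80} (2019), pp. 547--598.

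\bibitem{AM} H. Attouch, P.-E. Maing\'e, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, {\it ESAIM Control Optim. Calc. Var.} {\bf17} (2011), pp. 836--857. Section numbers refer to the 2009 arXiv version.

\bibitem{ARS} H. Attouch, P. Redont, A. Soubeyran, A new class of alternating proximal minimization algorithms with costs-to-move, {\it SIAM J. Optim.} {\bf18} (2007), pp. 1061--1081.

\bibitem{BH} J.-B. Baillon, G. Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, {\it Israel J. Math.} {\bf26} (1977), pp. 137--150.

\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, {\it Math. Program.} {\bf195} (2022), pp. 553--603.

\bibitem{Bre} H. Br\'ezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

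\bibitem{CHYY} C. Chen, B. He, Y. Ye, X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, {\it Math. Program.} {\bf155} (2016), pp. 57--79.

\bibitem{CWY} Y.T. Chow, T. Wu, W. Yin, Cyclic coordinate-update algorithms for fixed-point problems: analysis and applications, {\it SIAM J. Sci. Comput.} {\bf39} (2017), pp. A1280--A1300.

\bibitem{CP} P.L. Combettes, J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, {\it SIAM J. Optim.} {\bf25} (2015), pp. 1221--1248.

\bibitem{Gid} G. Gidel, R. Askari Hemmat, M. Pezeshki, R. Le Priol, G. Huang, S. Lacoste-Julien, I. Mitliagkas, Negative momentum for improved game dynamics, {\it Proc. AISTATS}, 2019.

\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

\bibitem{LCY} J. Lee, H. Cho, C. Yun, Fundamental benefit of alternating updates in minimax optimization, {\it Proc. ICML}, 2024.

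\bibitem{Nan} T. Nan, G. Iyengar, C. Kroer, S. Das Gupta, AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games, arXiv:2609.32995.

\bibitem{Op} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, {\it Bull. Amer. Math. Soc.} {\bf73} (1967), pp. 591--597.

\bibitem{PS} T. Pock, S. Sabach, Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, {\it SIAM J. Imaging Sci.} {\bf9} (2016), pp. 1756--1787.

\end{thebibliography}
\end{document}
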